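# THE SHAPE OF THE COERCIVE EXISTENCE SET AND THE SOLVABILITY OF COPOSITIVE PIECEWISE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be copositive, piecewise affine and positively homogeneous of degree one on the nonnegative orthant. The complementarity problem for $H+q$ is known to be solvable when its coercive existence set $\mathrm W_q(H)$ is trivial. We ask what the shape of this cone says when it is not trivial. We introduce the neutral functions, which include the symmetric copositive matrices, the copositive-star matrices and the nonnegative matrices with a symmetric zero pattern. For neutral $H$, the problem is solvable whenever the Euler characteristic $\chi$ of a base of $\mathrm W_q(H)$ differs from $1$, and its degree is $1-\chi$ whenever its solution set is bounded. No other topological property of the base forces solvability: every compact polyhedron with $\chi=1$ occurs for an unsolvable neutral linear problem. Without neutrality, every nonempty compact polyhedron occurs. We also characterize the Q-matrices and the $\mathrm Q_0$-matrices among neutral copositive matrices, and determine the interior of the class Q relative to the cone of all copositive matrices.

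## Introduction

Given a continuous function $F:\mathbb R^n_+\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) is to

$$\text{find } x\ge 0 \text{ such that } F(x)\ge 0 \text{ and } \langle F(x),x\rangle=0. \tag{NCP}$$

Its solution set is denoted by $\mathrm{SOL}(F)$. For $F(x)=Mx+q$ one obtains the *linear complementarity problem* LCP($q,M$), with solution set $\mathrm{SOL}(q,M)$.

Suppose that $F=H+q$, where $H$ is copositive and positively homogeneous. López [16] attaches to this problem the *coercive existence set*

$$\mathrm W_q(H)=\{v\in \mathrm{SOL}(H):\langle q,v\rangle\le 0\},$$

and proves existence and stability when $\mathrm W_q(H)=\{0\}$ (Ths. 3.3, 4.1 and 5.3 from [16]). The model for such results is Theorem 3.8.6 from [2], by which LCP($q,M$) is solvable if $M$ is copositive and $q$ lies in the dual cone of $\mathrm{SOL}(0,M)$. Nonlinear versions are due to Gowda [7,11], Gowda and Pang [12], and Gowda and Sossa [14]. They too keep $q$ in the dual cone. Other existence theorems use a structure under which feasibility is enough (see [2,5,8]), or assume that $\mathrm{SOL}(H)=\{0\}$ and that a degree is nonzero (see [2,11,14]).

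We study the following question: *if $\mathrm W_q(H)$ is not trivial, can its shape still force the existence of a solution?* For example, take $H(x)=(x_2,x_1)$. If $q=(-1,1)$, then $\mathrm W_q(H)$ is one ray and there is no solution. If $q=(-1,-1)$, it consists of two rays and there is a solution.

We answer the question for copositive piecewise affine functions that are homogeneous of degree one. The answer depends on a property that we call *neutrality*: for every $p$, each half-line of solutions of NCP($H+p$) is orthogonal to $p$. For a copositive matrix this means that $(Mv)_i=0$ implies $(M^\top v)_i=0$ whenever $v\in\mathrm{SOL}(0,M)$. Let $\mathrm S_q(H)$ be the intersection of $\mathrm W_q(H)$ with the unit simplex. If $H$ is neutral and $\mathrm{SOL}(H+q)$ is bounded, we prove that

$$\deg(H+q)=1-\chi(\mathrm S_q(H)).$$

Hence the problem is solvable whenever $\chi(\mathrm S_q(H))\ne1$. The condition $\mathrm W_q(H)=\{0\}$ is the case of the empty base. No symmetry or nondegeneracy is assumed.

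Conversely, every compact polyhedron with Euler characteristic $1$ is homeomorphic to $\mathrm S_q(M)$ for an unsolvable problem with $M$ nonnegative and neutral. Without neutrality this is true of every nonempty compact polyhedron. So the Euler characteristic is exactly what the topology of the base contributes in the neutral class, while for arbitrary copositive data only emptiness helps.

Degree theory has long been used for these problems (see [10] and Chap. 6 from [2]). The closest antecedent of our formula that we know is the theorem of Demichelis and Ritzberger [3], that the index of an asymptotically stable component of Nash equilibria is its Euler characteristic. Our set need not be a component, since it is cut out by the half-space $\langle q,v\rangle\le0$, and we use neither dynamics nor a potential. Instead we deform the normal map into a piecewise linear reflection. Naiman and Stone [20] use homology for a different purpose, namely to characterize Q-matrices.

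Neutrality also bears on the question of when a copositive Q-matrix is $\mathrm R_0$. This holds for L-matrices [21] and for symmetric matrices [9], and it fails in general [18]; see [19] for other sufficient conditions. We prove it for all neutral copositive matrices. We deduce that, relative to the whole copositive cone, the interior of Q is $\mathrm R_0$. This is the converse, for matrices, of Corollary 4.2 from [16].

Section 1 introduces neutral functions. Section 2 constructs the deformation and computes the degree of the reflection. Section 3 contains the existence theorem and its converse. Section 4 deals with stability, and Section 5 with the linear case.

We write $I=\{1,\dots,n\}$, $\{e^i\}$ for the canonical basis, $\mathbf 1$ for the vector of ones, and $\mathbb B$ for the unit ball. Minima of vectors are componentwise, $z^+=\max(z,0)$ and $z^-=z^+-z$. For a fixed $d>0$ we put $\Delta_d=\{x\ge0:\langle d,x\rangle=1\}$. The dual cone of $C$ is $C^*$. The Euler characteristic $\chi$ is the alternating sum of the Betti numbers, with $\chi(\emptyset)=0$. A matrix is identified with the linear function it defines.

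## 1. Preliminary facts

We denote by $\mathcal H$ the class of continuous functions $H:\mathbb R^n_+\to\mathbb R^n$ that are:

- *piecewise affine*, that is, affine on each of finitely many polyhedral sets covering $\mathbb R^n_+$;
- *homogeneous*, that is, $H(\lambda x)=\lambda H(x)$ for all $\lambda\ge0$;
- *copositive*, that is, $\langle H(x),x\rangle\ge0$ for all $x\ge0$.

For $H\in\mathcal H$ and $q\in\mathbb R^n$ we set

$$\mathrm S_q(H)=\mathrm W_q(H)\cap\Delta_d,\qquad \mathrm S^<_q(H)=\{v\in \mathrm S_q(H):\langle q,v\rangle<0\}.$$

Up to homeomorphism, these sets do not depend on $d$.

We use two known facts about $H\in\mathcal H$. First, there is $\lambda>0$ such that every $q$ has a neighborhood $U$ with

$$\mathrm{SOL}(H+p)\subseteq \mathrm{SOL}(H+q)+\lambda\|p-q\|\mathbb B\qquad\forall p\in U \tag{1.1}$$

(see [22] and Prop. 5.1 from [16]). Second, the direction of any half-line contained in $\mathrm{SOL}(H+q)$ belongs to $\mathrm W_q(H)$ (Cor. 2.4(a) from [16]).

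The *normal map* of a continuous function $F$ is $N_F(z)=F(z^+)-z^-$, $z\in\mathbb R^n$. The map $z\mapsto z^+$ is a homeomorphism from $N_F^{-1}(0)$ onto $\mathrm{SOL}(F)$, with inverse $x\mapsto x-F(x)$. If $\mathrm{SOL}(F)$ is bounded, $\deg(F)$ denotes the Brouwer degree of $N_F$ at $0$ over any bounded open set containing its zeros. It vanishes if $\mathrm{SOL}(F)=\emptyset$, and it is constant along homotopies whose solution sets are uniformly bounded. In particular, (1.1) gives

$$\mathrm{SOL}(H+q)\text{ bounded}\ \Longrightarrow\ \deg(H+p)=\deg(H+q)\ \text{ for all $p$ near $q$}. \tag{1.2}$$

**Definition 1.1.** Let $H\in\mathcal H$. A vector $v\in\mathrm{SOL}(H)$ is *neutral* if, for all $x\ge0$ and $p\in\mathbb R^n$,

$$x+\mathbb R_+v\subseteq \mathrm{SOL}(H+p)\ \Longrightarrow\ \langle p,v\rangle=0 .$$

The function $H$ is *neutral* if every $v\in\mathrm{SOL}(H)$ is neutral.

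Recall that a copositive matrix $M$ is *copositive-star* if $M^\top v\le0$ for all $v\in\mathrm{SOL}(0,M)$ (see [8]). Copositive-plus matrices, and in particular positive semidefinite ones, have this property.

**Proposition 1.2.** *Let $M$ be a copositive matrix and $v\in\mathrm{SOL}(0,M)$.*

(a) *$v$ is neutral iff $(M^\top v)_i=0$ for every $i$ with $(Mv)_i=0$;*

(b) *if $v+Mv>0$, then $v$ is neutral;*

(c) *if $M$ is symmetric or copositive-star, then $M$ is neutral;*

(d) *$M$ is neutral if its entries are nonnegative and*

$$M_{jj}=M_{ij}=0\ \Longrightarrow\ M_{ji}=0. \tag{1.3}$$

*Moreover, a function $H\in\mathcal H$ that is a gradient is neutral.*

*Proof.* (a): Assume the condition, and let $x+\mathbb R_+v\subseteq\mathrm{SOL}(p,M)$. For all $t>0$, the vector $Mx+p+tMv$ vanishes on $\operatorname{supp}x\cup\operatorname{supp}v$. Hence so do $Mv$ and $Mx+p$. Then $M^\top v$ vanishes on $\operatorname{supp}x$, and $\langle p,v\rangle=-\langle M^\top v,x\rangle=0$.

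Conversely, if $(Mv)_i=0$, then $e^i+\mathbb R_+v\subseteq\mathrm{SOL}(-Me^i,M)$. Neutrality gives $(M^\top v)_i=0$.

(b)-(c): Since $v$ minimizes $\langle Mx,x\rangle$ over $\mathbb R^n_+$, the vector $(M+M^\top)v$ is nonnegative and vanishes on $\operatorname{supp}v$. Both assertions now follow from (a).

(d): For a nonnegative matrix,

$$\mathrm{SOL}(0,M)=\{v\ge0: M_{ij}=0\ \ \forall i,j\in\operatorname{supp}v\}. \tag{1.4}$$

If $(Mv)_i=0$, then $M_{jj}=M_{ij}=0$ for all $j\in\operatorname{supp}v$. By (1.3) we get $(M^\top v)_i=0$.

Finally, let $H=\nabla f$ with $f(0)=0$, so that $f(x)=\frac12\langle H(x),x\rangle$. On a half-line $x+\mathbb R_+v\subseteq\mathrm{SOL}(H+p)$, the function $f+\langle p,\cdot\rangle$ has zero derivative. It also equals $\frac12\langle p,\cdot\rangle$ there. Thus $\langle p,v\rangle=0$. $\square$

**Lemma 1.3.** *Let $K$ be a finite simplicial complex in $\mathbb R^n$. The set $\{v\in K:\langle q,v\rangle\le0\}$ deformation retracts onto the subcomplex induced by the vertices that it contains. The same holds for $\{v\in K:\langle q,v\rangle<0\}$.*

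*Proof.* Each point of the set has a positive barycentric coordinate at some vertex in the set. Delete its coordinates at the other vertices, normalize, and move along the segment to the resulting point. The segment stays in the set, which meets each simplex in a convex set. $\square$

## 2. Asymptotic analysis

In this section $H\in\mathcal H$ is fixed and $N=N_H$, so that $N_{H+q}=N+q$. We first choose coordinates adapted to $N$.

**Lemma 2.1.** *There is a finite simplicial fan $\Sigma$ covering $\mathbb R^n$ such that each cone of $\Sigma$ lies in an orthant, $N$ is linear on each cone, and $N^{-1}(0)$ is a union of cones.*

*Proof.* The affine pieces of $H$ that contain $0$ cover a neighborhood of $0$ in $\mathbb R^n_+$. By homogeneity, $H$ is linear on the cones they generate. Hence $N$ is linear on each of finitely many polyhedral cones covering $\mathbb R^n$.

Consider the arrangement formed by the coordinate hyperplanes, the hyperplanes defining these cones, and the kernels of the nonzero components of the linear pieces of $N$. Let $\Sigma$ be a simplicial refinement of its fan. On a cone of $\Sigma$, each component of $N$ is linear and does not change sign. So if $N$ vanishes at a relative interior point of a cone, it vanishes on that cone. $\square$

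Let $r^j$, $j\in J$, generate the rays of $\Sigma$. We identify each cone with the set of indices of its generators. Every $z$ has a unique expression $z=\sum_j a_j(z)r^j$, where $a_j(z)\ge0$ and $\{j:a_j(z)>0\}$ is a cone. The functions $a_j$ are continuous and homogeneous.

Put $J_0=\{j:N(r^j)=0\}$. Then $N(z)=0$ iff $a_j(z)=0$ for all $j\notin J_0$. For $j\in J_0$, the vector $v^j=(r^j)^+$ is a nonzero element of $\mathrm{SOL}(H)$, and we scale $r^j$ so that $v^j\in\Delta_d$.

The homeomorphism $z\mapsto z^+$ from $N^{-1}(0)$ onto $\mathrm{SOL}(H)$ is linear on each cone. Therefore the simplices $\operatorname{conv}\{v^j:j\in\tau\}$, where $\tau\subseteq J_0$ is a cone, triangulate $\mathrm{SOL}(H)\cap\Delta_d$. For $A\subseteq J_0$, let $K_A$ be the subcomplex induced by the vertices $v^j$, $j\in A$.

Given $A\subseteq J_0$, put $B=J\setminus A$ and define

$$z_A=\sum_{j\in A}a_j(z)r^j,\qquad z_B=z-z_A,\qquad R_A(z)=z_B-z_A .$$

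The *reflection* $R_A$ is continuous and homogeneous. It vanishes only at $0$, because the generators of a cone are linearly independent.

**Lemma 2.2** (Basic Lemma). *Suppose that $\langle q,v^j\rangle\ne0$ for all $j\in J_0$, and let $A=\{j\in J_0:\langle q,v^j\rangle<0\}$. If $v^j$ is neutral for every $j\in A$, then the zeros of the maps*

$$\Phi_t=(1-t)(N+q)+tR_A,\qquad 0\le t\le1,$$

*are uniformly bounded.*

*Proof.* We use the continuous homogeneous test vector $\xi(z)=(z_B)^+-(z_A)^+$. We claim that, for all $z$,

$$\langle R_A(z),\xi(z)\rangle=\|\xi(z)\|^2,\qquad \langle N(z),\xi(z)\rangle\ge0, \tag{2.1}$$

and that

$$\xi(z)=0\ \Longrightarrow\ N(z)=R_A(z). \tag{2.2}$$

The vectors $z_A$ and $z_B$ lie in a common orthant. Thus $\xi(z)$ is a coordinate projection of $R_A(z)$, which proves the equality in (2.1).

Next, $N(z_A)=0$ and $N(z)=N(z_B)$. Let $j\in A$ with $a_j(z)>0$. The half-line $z+\mathbb R_+r^j$ lies in one cone of $\Sigma$, and $N$ is constant on it. Hence $z^++\mathbb R_+v^j\subseteq\mathrm{SOL}(H-N(z))$, and neutrality gives $\langle N(z),v^j\rangle=0$. It follows that

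$$\langle N(z),\xi(z)\rangle=\langle N(z_B),(z_B)^+\rangle=\langle H((z_B)^+),(z_B)^+\rangle\ge0 .$$

If $\xi(z)=0$, then $H((z_B)^+)=H((z_A)^+)=(z_A)^-$. So $N(z)$ and $R_A(z)$ are both equal to $(z_A)^--(z_B)^-$. This proves (2.2).

Suppose now that $\Phi_{t_k}(z^k)=0$ and $\|z^k\|\to+\infty$. Passing to a subsequence, $t_k\to t$ and $z^k/\|z^k\|\to\bar z\neq0$, where

$$(1-t)N(\bar z)+tR_A(\bar z)=0 .$$

If $t>0$, the inner product with $\xi(\bar z)$ and (2.1) give $\xi(\bar z)=0$. By (2.2) we then get $R_A(\bar z)=0$, which is impossible.

Thus $t=0$ and $N(\bar z)=0$. By the choice of $A$,

$$\langle q,\xi(\bar z)\rangle=\sum_{j\in J_0}a_j(\bar z)\,|\langle q,v^j\rangle|>0 .$$

For large $k$ we therefore have $t_k<1$ and $\langle q,\xi(z^k)\rangle>0$. By (2.1),

$$0=\langle\Phi_{t_k}(z^k),\xi(z^k)\rangle\ge(1-t_k)\langle q,\xi(z^k)\rangle>0,$$

a contradiction. $\square$

The next proof uses the partition of the faces that underlies line shellings (see [1]).

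**Lemma 2.3.** *For every $A\subseteq J_0$, the Brouwer degree of $R_A$ at $0$ is $1-\chi(K_A)$.*

*Proof.* The map $R_A$ is proper, so its degree can be computed at any point. Choose $y$ outside the linear spans of all cones of dimension less than $n$. For a maximal cone $\sigma$, write $y=\sum_{j\in\sigma}b_jr^j$. No $b_j$ is zero, and we put $\nu(\sigma)=\{j\in\sigma:b_j<0\}$.

Since $R_A$ maps each cone into its span, all preimages of $y$ are interior to maximal cones. On $\sigma$, the map $R_A$ is linear with determinant $(-1)^{|\sigma\cap A|}$. It takes the value $y$ there iff $\nu(\sigma)=\sigma\cap A$. Hence

$$\deg R_A=\sum_{\sigma:\ \nu(\sigma)=\sigma\cap A}(-1)^{|\sigma\cap A|}.$$

Let $\tau$ be any cone, the zero cone $\tau=\emptyset$ included, and let $z$ be in its relative interior. A maximal cone $\sigma$ contains $z+\varepsilon y$ for arbitrarily small $\varepsilon>0$ iff $\nu(\sigma)\subseteq\tau\subseteq\sigma$. In that case $z+\varepsilon y$ is interior to $\sigma$ for all small $\varepsilon>0$. So exactly one $\sigma$ satisfies $\nu(\sigma)\subseteq\tau\subseteq\sigma$. Summing over the cones $\tau$ contained in $A$, we obtain

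$$1-\chi(K_A)=\sum_{\tau\subseteq A}(-1)^{|\tau|}=\sum_\sigma\ \sum_{\nu(\sigma)\subseteq\tau\subseteq\sigma\cap A}(-1)^{|\tau|}.$$

The inner sum is $(-1)^{|\sigma\cap A|}$ if $\nu(\sigma)=\sigma\cap A$, and zero otherwise. $\square$

## 3. Main existence results

**Theorem 3.1.** *Let $H\in\mathcal H$ and $q\in\mathbb R^n$. Let $S$ be either $\mathrm S_q(H)$ or $\mathrm S_q^<(H)$, and assume that every element of $S$ is neutral.*

(a) *If $\mathrm{SOL}(H+q)$ is bounded, then $\deg(H+q)=1-\chi(S)$.*

(b) *If $\chi(S)\ne1$, then $\mathrm{SOL}(H+q)$ is nonempty.*

(c) *If $\mathrm S_q(H)=\mathrm S^<_q(H)$, then $\mathrm{SOL}(H+q)$ is bounded.*

*Proof.* (a): Let $A=\{j\in J_0:v^j\in S\}$. By Lemma 1.3, $\chi(S)=\chi(K_A)$.

Put $p=q-\varepsilon d$ if $S=\mathrm S_q(H)$, and $p=q+\varepsilon d$ otherwise. For small $\varepsilon>0$ we have $\langle p,v^j\rangle<0$ for $j\in A$, and $\langle p,v^j\rangle>0$ for $j\in J_0\setminus A$. By (1.2), the Basic Lemma applied to $p$, and Lemma 2.3,

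$$\deg(H+q)=\deg(H+p)=\deg R_A=1-\chi(S).$$

(b): An empty solution set is bounded and has degree zero. Apply (a).

(c): By Lemma 2.1, $\mathrm{SOL}(H+q)$ is a finite union of polyhedral sets. If it is unbounded, it contains a half-line with direction $v\in\mathrm S_q(H)=S$. Neutrality gives $\langle q,v\rangle=0$, contrary to the hypothesis. $\square$

**Remark 3.2.** (a) If $S$ is empty, the neutrality assumption is void. The case $\mathrm S_q^<(H)=\emptyset$ gives Theorem 3.8.6 from [2]. The case $\mathrm S_q(H)=\emptyset$ gives Theorem 3.3(b) from [16] for the class $\mathcal H$. Whenever $\mathrm S^<_q(H)\ne\emptyset$, the vector $q$ lies outside $\mathrm{SOL}(H)^*$ and neither of those theorems applies.

(b) If $H$ is neutral and $\chi(\mathrm S_q(H))\ne\chi(\mathrm S^<_q(H))$, then part (a) of the theorem shows that $\mathrm{SOL}(H+q)$ is nonempty and unbounded.

(c) Part (b) of the theorem extends to the $c$-homogeneous functions of [16] that have a piecewise affine profile. Indeed, let $F(\lambda u)=q+c(\lambda)H(u)$ for $u\in\Delta_d$ and $\lambda>0$, and $F(0)=q$, where $H\in\mathcal H$ and $c$ maps $(0,+\infty)$ onto itself. Then $\lambda u\in\mathrm{SOL}(F)$ iff $c(\lambda)u\in\mathrm{SOL}(H+q)$.

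**Corollary 3.3.** *Let $H\in\mathcal H$ be neutral. For all $q$ outside a finite union of hyperplanes, $\mathrm{SOL}(H+q)$ is finite and has at least $|1-\chi(\mathrm S_q(H))|$ elements.*

*Proof.* The cones of $\Sigma$ whose images under $N$ have empty interior are mapped into finitely many hyperplanes. If $-q$ avoids these, then $N+q$ has finitely many zeros, each of local degree $\pm1$. Apply Theorem 3.1(a). $\square$

For nonnegative matrices the criterion becomes combinatorial.

**Corollary 3.4.** *Let $\Gamma$ be a simple graph on $I$. Let $M$ be a nonnegative matrix, not necessarily symmetric, with $M_{ij}>0$ iff $ij$ is an edge of $\Gamma$. Put*

$$\iota(q)=\sum_\tau(-1)^{|\tau|},$$

*where $\tau$ runs over the independent sets of $\Gamma$ contained in $\{i:q_i<0\}$, the empty set included. If $\iota(q)\ne0$, then LCP($q,M$) is solvable.*

*Proof.* The matrix is neutral by Proposition 1.2(d). By (1.4), $\mathrm{SOL}(0,M)\cap\Delta_d$ is the independence complex of $\Gamma$. Lemma 1.3 gives $1-\chi(\mathrm S_q^<(M))=\iota(q)$. $\square$

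**Example 3.5.** (a) Let $\Gamma$ be the pentagon and $q<0$. Then $\mathrm S_q(M)$ is a circle and $\iota(q)=1-5+5=1$. The problem is solvable for all values of the ten positive entries of $M$.

(b) Theorem 3.1(b) fails for polynomial functions. Let $H=\nabla(x_1^2x_2^2)$ and $q=(-1,0)$. This function is copositive and homogeneous of degree three. It satisfies the condition of Definition 1.1, by the argument for gradients in Proposition 1.2. The set $\mathrm S_q(H)$ consists of two points. However, $2x_1x_2^2\ge1$ forces $x>0$, and then $x_2H_2(x)>0$. So there is no solution.

We now show that Theorem 3.1(b) uses all the information contained in the topological type of the base. Removing solutions of total index zero by adding variables is an idea from game theory (see [6,23]), and the encoding of piecewise linear systems as linear complementarity problems goes back to [4]. Here the construction must also preserve nonnegativity, neutrality and the cone $\mathrm{SOL}(0,M)$.

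We use Hopf's extension theorem in the following form (see Chap. 5 from [15]). If $D\subset\mathbb R^m$, $m\ge2$, is a convex body and $G:D\to\mathbb R^m$ is continuous, has no zero on $\partial D$ and has degree zero at $0$, then $G|_{\partial D}$ has a continuous extension to $D$ without zeros.

**Theorem 3.6.** *Let $X$ be a nonempty compact polyhedron, that is, the space of a finite simplicial complex.*

(a) *In some dimension there are a nonnegative matrix $M$ and a vector $q$ such that LCP($q,M$) is strictly feasible and unsolvable, and $\mathrm S_q(M)=\mathrm S_q^<(M)$ is homeomorphic to $X$.*

(b) *The matrix in* (a) *can be chosen neutral iff $\chi(X)=1$.*

*Proof.* Strict feasibility can be arranged at the end. Border $M$ with a row and a column of ones, and $q$ with the entry $1$. The new variable vanishes in every solution of the problem and of its homogeneous version. Condition (1.3) is preserved, and a large value of the new variable gives a strictly feasible point.

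Take $d=\mathbf 1$. After a barycentric subdivision, a set of vertices of $X$ spans a simplex iff each of its pairs does. Let $m$ be the number of vertices. Define $E\in\mathbb R^{m\times m}$ by $E_{ij}=1$ if $i\ne j$ and $ij$ is not an edge of $X$, and $E_{ij}=0$ otherwise. By (1.4), $\mathrm{SOL}(0,E)\cap\Delta_{\mathbf 1}$ is a copy of $X$.

(a): Replace the first row of $E$ by zero, and take $q=-\mathbf 1$. The problem has no solution. The set (1.4) is unchanged, because the first column has been kept.

(b): Necessity is Theorem 3.1(b). Suppose that $\chi(X)=1$. If $m=1$, take $M=0$ and $q=-1$. So let $m\ge2$, and write $L(y)=Ey-\mathbf 1$. By Theorem 3.1, $\mathrm{SOL}(L)$ is bounded and $\deg(L)=0$.

There are $\delta,\rho_0>0$ such that

$$\|\min(y,L(y))\|_\infty>\delta\qquad\text{for all } y\ge0 \text{ with } \|y\|_1\ge\rho_0. \tag{3.1}$$

Otherwise $w^k=\min(y^k,L(y^k))\to0$ along a sequence with $\|y^k\|\to+\infty$. Then $y^k-w^k\in\mathrm{SOL}(L+Ew^k-w^k)$, contrary to (1.1).

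*Step 1: an unsolvable problem that agrees with $L$ outside a bounded set.* Let $G_0(y)=\min(y-\delta\mathbf 1,L(y))$. If $\|y\|_1\ge\rho_0$, then (3.1) provides an index $i$ for which one of the following holds:

- $L_i(y)$ and $(G_0)_i(y)$ are both negative;
- $y_i$, $L_i(y)$ and $(G_0)_i(y)$ are all positive.

Such a $y$ therefore solves NCP($(1-t)G_0+tL$) for no $t\in[0,1]$. Hence $\deg(G_0)=\deg(L)=0$.

Since $(G_0)_i(y)<0$ when $y_i=0$, all solutions of NCP($G_0$) are zeros of $G_0$ in the interior of $D=\{y\ge0:\|y\|_1\le\rho_0\}$. On $D$ the normal map of $G_0$ is $G_0$ itself. So $G_0$ has no zero on $\partial D$ and has degree zero on $D$.

Let $G$ be, on $D$, an extension of $G_0|_{\partial D}$ without zeros. Outside $D$, let $G=(1-t)G_0+tL$ with $t=\min(1,\|y\|_1-\rho_0)$. Then $G$ is continuous, $\mathrm{SOL}(G)=\emptyset$, and $G(y)=L(y)$ for $\|y\|_1\ge\rho:=\rho_0+1$.

*Step 2: making the perturbation nonnegative.* Choose $\kappa\in(0,1)$ such that $\kappa\|G(y)\|_\infty\le\frac12$ and $\kappa\|Ey\|_\infty\le\frac12$ whenever $y\geq0$ and $\|y\|_1\le\rho$. Define

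$$\theta(y)=\min\{1,\max\{\kappa,\|y\|_1/\rho\}\},\qquad F(y)=\theta(y)\,G\big(y/\theta(y)\big),\qquad P=F-L .$$

If $y$ solved NCP($F$), then $y/\theta(y)$ would solve NCP($G$). Thus $\mathrm{SOL}(F)=\emptyset$.

For $\|y\|_1\ge\kappa\rho$ we have $P(y)=(1-\theta(y))\mathbf 1$. For $\|y\|_1\le\kappa\rho$ we have $F(y)\ge-\frac12\mathbf 1\ge L(y)$. So $P$ is nonnegative and has compact support.

By continuity and (3.1), the number $\eta=\inf_{y\ge0}\|\min(y,F(y))\|_\infty$ is positive. Consequently,

$$\sup_{y\ge0}\|\tilde P(y)-P(y)\|_\infty<\eta\ \Longrightarrow\ \mathrm{SOL}(L+\tilde P)=\emptyset. \tag{3.2}$$

*Step 3: linearization.* Extend $P$ to a nonnegative continuous function with compact support in $\mathbb R^m$. Convolve it with the normalized kernel $(h-\|\cdot\|_1)^+$ for a small $h>0$, and replace the integral by a Riemann sum. Both approximations are uniform on $\mathbb R^m$. We obtain a finite sum

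$$\tilde P(y)=\sum_k\big(h-\|y-c^k\|_1\big)^+\,b^k,\qquad b^k\ge0,\quad c^k\in\mathbb R^m,$$

that satisfies the hypothesis of (3.2). Let LCP($q,M$) be the following problem in the variables $(y,u,z)$:

$$\begin{aligned}
0\le y\ &\perp\ Ey+\textstyle\sum_k z_kb^k-\mathbf 1\ge0,\\
0\le u_{ki}\ &\perp\ u_{ki}+y_i-c^k_i\ge0,\\
0\le z_k\ &\perp\ z_k+\textstyle\sum_i\,(y_i+2u_{ki}-c_i^k)-h\ge0 .
\end{aligned}$$

The second line gives $u_{ki}=(c^k_i-y_i)^+$. The third then gives $z_k=(h-\|y-c^k\|_1)^+$. The first line becomes NCP($L+\tilde P$), which has no solution.

The matrix $M$ is nonnegative, and its diagonal entries for $u$ and $z$ equal $1$. By (1.4), $\mathrm{SOL}(0,M)=\mathrm{SOL}(0,E)\times\{0\}$. The $y$-part of $q$ is $-\mathbf 1$, so $\mathrm S_q(M)=\mathrm S^<_q(M)$ is a copy of $X$.

It remains to check (1.3), in which $j$ must be a $y$-index. If $i$ is a $y$-index, use the symmetry of $E$. If $i$ is a $u$-index, then $M_{ji}=0$. If $i$ is a $z$-index, then $M_{ij}=1$. Hence $M$ is neutral. $\square$

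## 4. Sensitivity and stability results

The solutions furnished by Theorem 3.1 persist under perturbations that need not be copositive, homogeneous or piecewise affine. Once the degree is known, the argument is the usual one (compare [13]).

**Theorem 4.1.** *Let $H$, $q$ and $S$ be as in Theorem 3.1. Suppose that $\chi(S)\ne1$ and that $\mathrm{SOL}(H+q)$ is bounded. There exist $r,\varepsilon,\lambda>0$ such that, for every continuous $F:\mathbb R^n_+\to\mathbb R^n$ with*

$$\omega:=\max\{\|F(x)-H(x)-q\|:x\ge0,\ \|x\|\le r\}<\varepsilon,$$

*the problem NCP($F$) has a solution in $\mathrm{SOL}(H+q)+\lambda\omega\mathbb B$.*

*Proof.* Let $\Omega$ be an open ball of center $0$ and radius $r$ containing the zeros of $N_{H+q}$. Take $\lambda$ and $U$ from (1.1). Choose $\varepsilon<\min_{\partial\Omega}\|N_{H+q}\|$ such that $q+\varepsilon\mathbb B\subseteq U$.

We have $\|N_F-N_{H+q}\|\le\omega$ on $\bar\Omega$. So $N_F$ has degree $1-\chi(S)\ne0$ on $\Omega$, and hence a zero $z\in\Omega$. The point $x=z^+$ solves NCP($F$). It also solves NCP($H+p$) for $p=F(x)-H(x)$, and $\|p-q\|\le\omega$. Apply (1.1). $\square$

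**Remark 4.2.** When $\mathrm W_q(H)=\{0\}$, Theorem 4.1 from [16] bounds all solutions of nearby copositive homogeneous problems. This is impossible in the theorem above if $\chi(S)\ne0$. Indeed, let $H_\varepsilon(x)=H(x)+\varepsilon x$ with $\varepsilon>0$. Then $\mathrm S_q(H_\varepsilon)=\emptyset$, so $\deg(H_\varepsilon+q)=1$. On any fixed large ball, the degree is $1-\chi(S)$ for small $\varepsilon$. Thus some solutions tend to infinity as $\varepsilon\downarrow0$.

## 5. Linear case

Theorem 3.1 yields solvable problems with $q\notin\mathrm{SOL}(0,M)^*$. We now show that, for a neutral matrix, such a problem can always be made unsolvable by increasing $q$.

**Theorem 5.1.** *Let $M$ be copositive, and suppose that every element of $\mathrm S_q^<(M)$ is neutral. If $v\in\mathrm S_q^<(M)$, then $\mathrm{SOL}(q+tMv,M)=\emptyset$ for all sufficiently large $t$.*

*Proof.* Suppose not. By homogeneity, LCP($Mv+\varepsilon_kq,M$) is solvable for some sequence $\varepsilon_k\downarrow0$.

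For $\alpha\subseteq I$, let $P_\alpha$ be the polyhedral set of all $(\varepsilon,x)\ge0$ such that $x$ vanishes outside $\alpha$, while $Mx+Mv+\varepsilon q$ is nonnegative and vanishes on $\alpha$. For some $\alpha$, the projection of $P_\alpha$ onto the $\varepsilon$-axis contains infinitely many $\varepsilon_k$. This projection is closed. So $P_\alpha$ contains points $(0,x^0)$ and $(\bar\varepsilon,\bar x)$ with $\bar\varepsilon>0$.

On $P_\alpha$ we have

$$\langle Mx,x\rangle+\langle Mv,x\rangle+\varepsilon\langle q,x\rangle=0,$$

and the first two terms are nonnegative. At $(0,x^0)$ this gives $\langle Mv,x^0\rangle=0$. Letting $\varepsilon\downarrow0$ along the segment between the two points, we also get $\langle q,x^0\rangle\le0$.

Since $v$ is neutral, Proposition 1.2(a) gives $\langle v,Mx^0\rangle=0$. Put $u=v+x^0$. The vector $Mu$ is nonnegative and vanishes on $\alpha$, and

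$$\langle u,Mu\rangle=\langle v,Mv\rangle+\langle v,Mx^0\rangle+\langle x^0,Mu\rangle=0 .$$

Hence $u\in\mathrm{SOL}(0,M)$. As $\langle q,u\rangle<0$, the vector $u$ is neutral. Since $\bar x$ is supported in $\alpha$, it follows that $\langle u,M\bar x\rangle=0$. Moreover, $\langle u,Mv\rangle=0$. Therefore

$$0\le\langle u,M\bar x+Mv+\bar\varepsilon q\rangle=\bar\varepsilon\langle q,u\rangle<0,$$

a contradiction. $\square$

Recall that $M$ is a Q-*matrix* if LCP($q,M$) is solvable for all $q$. It is a $\mathrm Q_0$-*matrix* if the problem is solvable whenever it is feasible, and an $\mathrm R_0$-*matrix* if $\mathrm{SOL}(0,M)=\{0\}$.

**Corollary 5.2.** *Let $M$ be copositive and neutral.*

(a) *$q\in\mathrm{SOL}(0,M)^*$ iff LCP($p,M$) is solvable for every $p\ge q$;*

(b) *$M$ is a $\mathrm Q_0$-matrix iff it is copositive-star;*

(c) *$M$ is a Q-matrix iff it is an $\mathrm R_0$-matrix.*

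*Proof.* (a): If $q$ lies in the dual cone, so does every $p\ge q$, and Remark 3.2(a) applies. Otherwise use Theorem 5.1, noting that $Mv\ge0$.

(b): Let $M\in\mathrm Q_0$ and $x\ge0$. For every $p\ge-Mx$ the problem LCP($p,M$) is feasible, hence solvable. By (a), $\langle Mx,v\rangle\le0$ for all $v\in\mathrm{SOL}(0,M)$. Since $x$ is arbitrary, $M^\top v\le0$.

Conversely, let $M$ be copositive-star, and let $Mx+q\ge0$ with $x\ge0$. Then $\langle q,v\rangle\ge-\langle M^\top v,x\rangle\ge0$ for all $v\in\mathrm{SOL}(0,M)$, and (a) applies.

(c): By (a), $M\in\mathrm Q$ iff $\mathrm{SOL}(0,M)^*=\mathbb R^n$. $\square$

The sufficiency of the star property in (b) is due to Gowda [8], and the symmetric $\mathrm Q_0$-matrices of this kind are characterized in [17]. Part (c) contains the theorem of [9] on symmetric copositive Q-matrices. The next result assumes no neutrality.

**Theorem 5.3.** *A copositive matrix $M$ is an $\mathrm R_0$-matrix iff all copositive matrices in some neighborhood of $M$ are Q-matrices.*

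*Proof.* The class $\mathrm R_0$ is open, and copositive $\mathrm R_0$-matrices are Q-matrices. This gives the "only if" part (see also Cor. 4.2 from [16]).

Conversely, let $v\in\mathrm{SOL}(0,M)$ with Euclidean norm $1$. Let $b$ be the indicator vector of $I\setminus\operatorname{supp}v$, and for $\varepsilon>0$ put

$$M_\varepsilon=M+\varepsilon(\mathrm{Id}-vv^\top)+\varepsilon\,bv^\top .$$

All three summands are copositive, and the quadratic form of the second vanishes only on $\mathbb Rv$. Also $M_\varepsilon v=Mv+\varepsilon b$. Hence $\mathrm{SOL}(0,M_\varepsilon)=\mathbb R_+v$ and $v+M_\varepsilon v>0$. By Proposition 1.2(b), $M_\varepsilon$ is neutral. By Corollary 5.2(c), it is not a Q-matrix. $\square$

Thus every copositive Q-matrix that is not $\mathrm R_0$, such as the one in [18], is a limit of copositive matrices that are not Q-matrices.

Unlike Theorem 3.1, Corollary 5.2 does not extend to the class $\mathcal H$.

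**Example 5.4.** Let $H:\mathbb R^2_+\to\mathbb R^2$ take the values below and be linear between consecutive rays.

| $x$ | $(1,0)$ | $(3,1)$ | $(2,1)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ | $(0,1)$ |
|---|---|---|---|---|---|---|---|
| $H(x)$ | $(0,-1)$ | $(1,1)$ | $(1,-1)$ | $(0,0)$ | $(-1,1)$ | $(1,1)$ | $(-1,0)$ |

On each of the six cones, $\langle H(x),x\rangle$ has nonnegative coefficients in the coordinates given by the two generators. Hence $H\in\mathcal H$, and one reads off that $\mathrm{SOL}(H)=\mathbb R_+(1,1)$. This direction is neutral, because $H$ is orthogonal to $(1,1)$ on the two adjacent cones.

The images of the first and last cones together contain every vector outside $-\mathbb R^2_+$. So for each $q$, either $q\ge0$ or $H(x)+q=0$ for some $x\ge0$. Thus NCP($H+q$) is solvable for all $q$, although $\mathrm{SOL}(H)\ne\{0\}$.
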